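\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Trapping Bound for Distributed Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dolhare and Borkar gave an exponential bound on the probability that
stochastic approximation with consensus fails to be trapped near an
attractor of its averaged ODE. We give a short, self-contained proof
that uses only Gronwall's inequality and Doob's maximal inequality.
The disagreement between agents is bounded path by path, so only the
network average of the noise needs a probabilistic estimate. The proof
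uses fewer hypotheses and gives a smaller error bound.
\end{abstract}

\section{Introduction}

In the scheme of Tsitsiklis, Bertsekas and Athans \cite{TBA}, each agent
repeatedly averages its iterate with those of its neighbours and adds a
small noisy step of its own. The agents come to agree, and their common
value follows an averaged ordinary differential equation (ODE). Dolhare
and Borkar (Theorem 3 of \cite{DB}) showed that if the iterates are in
the domain of attraction of an attractor at a late enough time, then,
outside an event of exponentially small probability, they reach a
prescribed neighbourhood of it and never leave. Theirs is the only proof
we know of. It compares the whole matrix of iterates with the ODE. The
noise then comes multiplied by powers of the gossip matrix, and its
partial sums do not form a martingale. To control them, \cite{DB} imports
an inequality for martingale arrays \cite{Liu}, \cite{TB}, applies it at
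every step of every time block conditionally on success in the earlier
blocks, and restricts the number of steps in a block.

We show that none of this is needed. Under the hypotheses of \cite{DB}
the noise is bounded when the iterates are. Hence, while the network
average stays in a bounded set, the disagreement shrinks geometrically to
a negligible level on \emph{every} path (Lemma \ref{gap}). The average
itself is driven by an ordinary martingale. So the theorem reduces to a
deterministic argument on a single event defined by the averaged noise,
and Doob's inequality bounds the probability of that event.

The tools are classical, and our contribution is this reduction. The
splitting into average and disagreement is standard; see, e.g., Bianchi,
Fort and Hachem \cite{BFH}, who bound the disagreement in mean square.
The integral form of the Gronwall estimate and the use of exponential
martingales on time windows follow Bena\"im (section 4 of \cite{Benaim}).
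The descent of a Lyapunov function from block to block is Borkar's
argument for the centralized case \cite{Borkar}, also used in
\cite{Kamal} and \cite{DB}.

\section{Algorithm}

There are $M$ agents. Their iterates, which lie in $\R^d$, are the rows
of $X(n)\in\R^{M\times d}$, and
\begin{equation}\label{alg}
X(n+1)=PX(n)+a(n)\big(h(X(n))+\M(n+1)\big).
\end{equation}
The $i$th row of $h(X)$ is a function $h^i$ of the $i$th row of $X$. The
stochastic matrix $P$ has stationary distribution $\pi$. Put
$\Pi:=\one\pi^\top$ and $Q:=P-\Pi$. As in \cite{DB}, $Q$ has spectral
radius less than one, which is the case if $P$ is irreducible and
aperiodic.

We keep the norm of \cite{DB}. Let $H:=\sum_{k\ge0}(Q^k)^\top Q^k$, which
solves $Q^\top HQ=H-I$, and let $\|X\|^2:=\operatorname{tr}(X^\top HX)$.
This equation and $Q\one=0$ give
\begin{equation}\label{norm}
\|QX\|\le\alpha\|X\|,\qquad \|\one x^\top\|=\sqrt M\,\|x\|_2,
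\end{equation}
with $\alpha:=(1-1/\lambda_{\max}(H))^{1/2}<1$. No other property of the
norm is used, so the operator norm version of it serves equally well.

Our assumptions are the following.
\begin{itemize}
\item $h$ is Lipschitz for $\|\cdot\|$, with constant $L$.
\item $X(n)$ and $\M(n)$ are adapted to a filtration $\{\F_n\}$, and
$E[\M(n+1)|\F_n]=0$. For some $K_2,\kappa,C>0$ and all $n,i,j$, a.s.,
\begin{gather}
\|\M(n+1)\|\le K_2(1+\|X(n)\|),\label{growth}\\
E\big[e^{\kappa|\M_{ij}(n+1)|}\,\big|\,\F_n\big]\le C.\label{mom}
\end{gather}
\item The deterministic stepsizes $a(n)>0$ satisfy $\sum_na(n)=\infty$,
$a(n)\to0$, and $a(m)\le ca(n)$ for all $m\ge n$ and some constant $c$.
\end{itemize}
All of these hold in \cite{DB}. That paper also assumes a.s.\ bounded
iterates, square summable and eventually decreasing stepsizes, and a
bound, with a constant $C^*$, on the number of steps in a block. We do
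not use these.

Let $\CC:=\{\one x^\top:x\in\R^d\}$ be the consensus subspace. With
$y=\one x^\top$, the averaged ODE $\dot x=\sum_i\pi(i)h^i(x)$ reads
\begin{equation}\label{ode}
\dot y=\Pi h(y),\qquad y\in\CC.
\end{equation}
Let $\Phi_t$ be its flow, and let $\ell\le L\|\Pi\|$ be the Lipschitz
constant of $\Pi h$ on $\CC$, where $\|\Pi\|$ is the induced norm. Let
$A$ be a compact asymptotically stable attractor. Let $B\subset\CC$ be a
bounded, relatively open, positively invariant neighbourhood of $A$ whose
closure lies in the domain of attraction. Write $N^{(\delta)}(S)$ for the
open $\delta$-neighbourhood of $S$ in $\R^{M\times d}$. As in \cite{DB},
$T,\delta>0$ are chosen so that the flow carries $B$ a distance $\delta$
inside itself in time $T$:
\begin{equation}\label{margin}
\CC\cap N^{(\delta)}(\Phi_T(B))\subset B.
\end{equation}

\section{Preliminaries}

Split $X(n)$ into its average $Y(n):=\Pi X(n)$ and its disagreement
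$Z(n):=X(n)-Y(n)$. Put $U(n):=h(X(n))+\M(n+1)$. Since $\Pi P=\Pi$ and
$Q\Pi=0$, \eqref{alg} becomes
\begin{align}
Y(n+1)&=Y(n)+a(n)\Pi U(n),\label{Y}\\
Z(n+1)&=QZ(n)+a(n)(I-\Pi)U(n).\label{Z}
\end{align}
Let $t(n):=\sum_{m<n}a(m)$, and let $\nu(t):=n$ for $t(n)\le t<t(n+1)$.
Let $\bar X(\cdot),\bar Y(\cdot)$ be the piecewise linear paths with
values $X(n),Y(n)$ at the times $t(n)$. Given a starting index $n_0$, put
$T_k:=t(n_0)+kT$ and $I_k:=[T_k,T_{k+1}]$. For $t\in I_k$, define
\begin{align*}
y_k(t)&:=\Phi_{t-T_k}(\bar Y(T_k)),\\
W_k(t)&:=\int_{T_k}^t\Pi\M(\nu(s)+1)\,ds.
\end{align*}
Fix any $r>0$. The starting condition and the event of small noise are
\begin{align*}
\BB&:=\{\|Z(n_0)\|\le r,\ Y(n_0)\in B\},\\
G&:=\{\|W_k(t)\|\le\tfrac{\delta}{2}e^{-\ell T}\ \ \forall\,k\ge0,\ t\in I_k\}.
\end{align*}
Let $\sigma\le\infty$ be the first time $t\ge T_0$ at which
$\bar Y(t)\notin N^{(\delta)}(B)$. Below, $K$ is a deterministic constant
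that may change at each appearance but does not depend on $n_0,n,k$ or
$t$. `Large $n_0$' means beyond a deterministic threshold, and we discard
the null set where \eqref{growth} fails.

The first lemma bounds the consensus error and the discretization error
together.

\begin{lemma}\label{gap}
Let $\beta:=(1+\alpha)/2$. There is a constant $K_0$ such that for large
$n_0$, on $\BB$, and for $T_0\le t<\sigma$, both
$\|\bar X(t)-\bar Y(t)\|$ and $\|X(\nu(t))-\bar Y(t)\|$ are at most
\[
g(t):=r\beta^{\nu(t)-n_0}+K_0a(n_0).
\]
\end{lemma}

\begin{proof}
Let $m:=\nu(t)$. For $n_0\le n\le m$, $Y(n)$ lies in the bounded set
$N^{(\delta)}(B)$. So \eqref{growth} and the Lipschitz property give
$\|U(n)\|\le K(1+\|Z(n)\|)$. By \eqref{Z}, \eqref{norm} and
$a(n)\le ca(n_0)$,
\[
\|Z(n+1)\|\le(\alpha+Ka(n_0))\|Z(n)\|+Ka(n_0).
\]
For large $n_0$ we have $\alpha+Ka(n_0)\le\beta$, and hence
\[
\|Z(n)\|\le r\beta^{n-n_0}+Ka(n_0),\quad n_0\le n\le m+1.
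\]
In particular $\|U(m)\|\le K$. Both claims follow, because
$\bar X(t)-\bar Y(t)$ is a convex combination of $Z(m)$ and $Z(m+1)$, and
$X(m)-\bar Y(t)=Z(m)-(t-t(m))\Pi U(m)$.
\end{proof}

\begin{lemma}\label{track}
For large $n_0$, on $\BB\cap G$, we have $\sigma=\infty$ and, for all
$k\ge0$ and $t\in I_k$,
\[
\bar Y(T_k)\in B,\qquad \|\bar Y(t)-y_k(t)\|\le 3\delta/4.
\]
\end{lemma}

\begin{proof}
Suppose that $T_k<\sigma$ and $\bar Y(T_k)\in B$, as is true for $k=0$.
For $t\in I_k$ with $t\le\sigma$, \eqref{Y} and \eqref{ode} give
\begin{multline*}
\bar Y(t)-y_k(t)=W_k(t)\\
+\int_{T_k}^t\big[\Pi h(X(\nu(s)))-\Pi h(y_k(s))\big]ds.
\end{multline*}
Add and subtract $\Pi h(\bar Y(s))$. By Lemma \ref{gap}, the integrand
has norm at most $Kg(s)+\ell\|\bar Y(s)-y_k(s)\|$. Also,
\[
\int_{I_k}g\le r\sum_{n\ge n_0}a(n)\beta^{n-n_0}+K_0Ta(n_0)\le Ka(n_0).
\]
By Gronwall's inequality, for large $n_0$,
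\[
\|\bar Y(t)-y_k(t)\|\le
\big(\tfrac\delta2e^{-\ell T}+Ka(n_0)\big)e^{\ell T}\le\tfrac{3\delta}4.
\]
Since $y_k(t)\in B$, no such $t$ equals $\sigma$. Thus $T_{k+1}<\sigma$
and the bound holds on all of $I_k$. By \eqref{margin},
$\bar Y(T_{k+1})\in B$, which completes the induction.
\end{proof}

The target set is described by a Lyapunov function for \eqref{ode}. Let
$V:\bar B\to[0,\infty)$ be continuous, zero exactly on $A$, and
non-increasing along trajectories. Write $A^u:=\{y\in\bar B:V(y)<u\}$.
Following \cite{DB}, we take $\epsilon\ge0$ with
$\{V\le\epsilon\}\subset B$, and take $\Delta>0$ and $\delta$ so small
that for $y,y'\in B$,
\begin{align}
V(y)>\epsilon&\ \Longrightarrow\ V(\Phi_T(y))\le V(y)-\Delta,\label{drop}\\
\|y-y'\|<\delta&\ \Longrightarrow\ |V(y)-V(y')|\le\Delta/3.\label{osc}
\end{align}
(In \cite{DB}, $B$ and $V$ are also defined off $\CC$. This can only
enlarge the target set.) Let $V^*:=\max_{\bar B}V$. Then $V^*>\epsilon$,
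because $V>\epsilon$ on the boundary of $B$. Put
\begin{gather*}
\tau:=\frac{3T(V^*-\epsilon)}{2\Delta},\qquad
\eta:=\frac{\delta e^{-\ell T}}{2\sqrt{Md}},\\
\psi(u):=\frac{\kappa u}{4c}\min\Big\{1,\frac{\kappa u}{CT}\Big\}.
\end{gather*}

\begin{theorem}\label{main}
For large $n_0$, a.s.\ on $\BB$,
\begin{multline}\label{bound}
\Pr\Big(\bar X(t)\in N^{(\delta)}\big(A^{\epsilon+\frac{2\Delta}3}\big)\
\forall\,t\ge T_0+\tau\,\Big|\,\F_{n_0}\Big)\\
\ge1-2d\sum_{n\ge n_0}e^{-\psi(\eta)/a(n)}.
\end{multline}
\end{theorem}

This contains Theorem 3 of \cite{DB}. That theorem is stated in terms of
\[
\tilde\delta=\frac{\delta}{2K_T\sqrt{\Lambda(H)M^3d}},
\]
where $\Lambda(H)\ge1$ is the condition number of $H$ and $K_T$ is the
constant from their Gronwall estimate, so that
$K_T\ge e^{LT\|\Pi\|}\ge e^{\ell T}$. Hence $\eta\ge\tilde\delta$ and
$\psi(\eta)\ge\psi(\tilde\delta)$. Take $D:=\psi(1)$, which depends only
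on $\kappa,C,T,c$, as it does in \cite{DB}. For $n_0\ge1/C^*$, the right
side of \eqref{bound} is then at least
\begin{align*}
&1-2M^2dC^*\sum_{n\ge n_0}ne^{-D\tilde\delta^2/a(n)}
&&\text{if }\tilde\delta\le CT/\kappa,\\
&1-2M^2dC^*\sum_{n\ge n_0}ne^{-D\tilde\delta/a(n)}
&&\text{otherwise}.
\end{align*}
These are the two bounds of \cite{DB}. Their conditioning event belongs
to $\F_{n_0}$ and lies in $\BB$ for a suitable $r$, so we may average
\eqref{bound} over it. Finally, \cite{DB} places $X(n)$ at time $t(n+1)$
instead of $t(n)$. This changes the time elapsed since step $n_0$ by at
most $ca(n_0)$. For large $n_0$ the change is absorbed by their waiting
time, which is at least $3(V^*-\epsilon)(T+1)/\Delta>2\tau$.

\section{Proof of the Main result}

We show first that trapping is certain on $\BB\cap G$. Put
$v_k:=V(\bar Y(T_k))$. By Lemma \ref{track}, \eqref{osc}, \eqref{drop}
and the monotonicity of $V$ along the flow,
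\[
v_{k+1}\le V(y_k(T_{k+1}))+\tfrac\Delta3
\le\max\{v_k-\Delta,\epsilon\}+\tfrac\Delta3.
\]
By induction,
\[
v_k\le\max\big\{V^*-\tfrac{2k\Delta}3,\ \epsilon+\tfrac\Delta3\big\}.
\]
Let $t\ge T_0+\tau$, say $T_k\le t<T_{k+1}$. Then $(k+1)T>\tau$, so
$V(y_k(t))\le v_k<\epsilon+2\Delta/3$. Each step takes time at most
$ca(n_0)$, so $\nu(t)+1-n_0\ge\tau/(ca(n_0))$. Thus $g(t)<\delta/4$ for
large $n_0$, uniformly in such $t$. Lemmas \ref{gap} and \ref{track} now
give
\[
\|\bar X(t)-y_k(t)\|\le g(t)+3\delta/4<\delta,
\]
and therefore $\bar X(t)\in N^{(\delta)}(A^{\epsilon+2\Delta/3})$.

It remains to bound the probability of $G^c$. Fix $k$, a column $j$ and a
sign, and put
\[
\xi_{n+1}:=\pm\sum_i\pi(i)\M_{ij}(n+1).
\]
These are martingale differences, and
$E[e^{\kappa|\xi_{n+1}|}|\F_n]\le C$ by \eqref{mom} and convexity. Let
$b_n$ be the length of $[t(n),t(n+1)]\cap I_k$, and let $n_k:=\nu(T_k)$.
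Then $\sum_nb_n=T$ and $b_n\le ca(n_k)$. Each entry in column $j$ of
$\pm W_k(\cdot)$ is the linear interpolation of the partial sums of
$\sum_nb_n\xi_{n+1}$. By Lemma \ref{doob} in the Appendix, the
conditional probability given $\F_{n_0}$ that one of these partial sums
exceeds $\eta$ is at most $e^{-\psi(\eta)/a(n_k)}$.

If this happens for none of the $2d$ choices of column and sign, then
\eqref{norm} gives
$\|W_k(t)\|\le\sqrt{Md}\,\eta=\frac\delta2e^{-\ell T}$ on $I_k$. Hence
\[
\Pr(G^c\,|\,\F_{n_0})\le2d\sum_{k\ge0}e^{-\psi(\eta)/a(n_k)}.
\]
Once $ca(n_0)\le T$, the indices $n_k\ge n_0$ are distinct, and
\eqref{bound} follows. \hfill$\square$

\section{Future directions}

The mixing rate of $P$ does not appear in \eqref{bound}. It affects only
how large $n_0$ must be, and it would be of interest to find the best
such threshold.

The a.s.\ bound \eqref{growth} is used only in Lemma \ref{gap}. For
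unbounded noise, that lemma needs a probabilistic substitute. The same is
true of the randomly polled schemes mentioned in \cite{DB}, where in
addition a gossip step need not preserve the average.

\section*{Appendix}

The following maximal inequality is the classical argument of Bernstein
and Chernoff (compare \cite{Liu}).

\begin{lemma}\label{doob}
Let $\xi_{n+1}$, $n\ge n_0$, be real martingale differences with
$E[e^{\kappa|\xi_{n+1}|}|\F_n]\le C$. Let $b_n\in[0,b]$ be constants,
finitely many of them nonzero, with sum $T$. Put
$S_m:=\sum_{n=n_0}^{m-1}b_n\xi_{n+1}$. Then for $\eta>0$,
\[
\Pr\big(\max_mS_m>\eta\,\big|\,\F_{n_0}\big)\le
\exp\Big(-\frac{\kappa\eta}{4b}\min\Big\{1,\frac{\kappa\eta}{CT}\Big\}\Big).
\]
\end{lemma}

\begin{proof}
For $0\le u\le1$, the power series gives $e^{uz}\le1+uz+u^2e^{|z|}$. So
$E[e^{u\kappa\xi_{n+1}}|\F_n]\le e^{Cu^2}$. Let
$\theta:=\frac12\min\{1,\kappa\eta/(CT)\}$ and take $u=\theta b_n/b$ at
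step $n$. Since $\sum_nb_n^2\le bT$, the submartingale
$e^{\theta\kappa S_m/b}$ has conditional mean at most $e^{CT\theta^2/b}$
given $\F_{n_0}$. By Doob's maximal inequality, the probability is at
most $e^{-\theta(\kappa\eta-CT\theta)/b}\le e^{-\theta\kappa\eta/(2b)}$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Benaim} M. Bena\"im, ``Dynamics of stochastic approximation
algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer,
1999, pp.\ 1--68.

\bibitem{BFH} P. Bianchi, G. Fort and W. Hachem, ``Performance of a
distributed stochastic approximation algorithm,'' \emph{IEEE Trans.\
Inform.\ Theory}, vol.\ 59, 2013. arXiv:1203.1505.

\bibitem{Borkar} V. S. Borkar, \emph{Stochastic Approximation: A
Dynamical Systems Viewpoint}, Hindustan Book Agency and Cambridge
University Press, 2008, ch.\ 4.

\bibitem{DB} H. Dolhare and V. Borkar, ``A concentration bound for
distributed stochastic approximation,'' in \emph{Proc.\ 58th Allerton
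Conf.\ on Communication, Control, and Computing}, 2022. arXiv:2210.04253.

\bibitem{Kamal} S. Kamal, ``On the convergence, lock-in probability and
sample complexity of stochastic approximation,'' \emph{SIAM J. Control
Optim.}, vol.\ 48, 2010. arXiv:1007.4684.

\bibitem{Liu} Q. Liu and F. Watbled, ``Exponential inequalities for
martingales and asymptotic properties of the free energy of directed
polymers in a random environment,'' \emph{Stochastic Process.\ Appl.},
vol.\ 119, pp.\ 3101--3132, 2009.

\bibitem{TB} G. Thoppe and V. Borkar, ``A concentration bound for
stochastic approximation via Alekseev's formula,'' \emph{Stochastic
Systems}, vol.\ 9, pp.\ 1--26, 2019.

\bibitem{TBA} J. N. Tsitsiklis, D. P. Bertsekas and M. Athans,
``Distributed asynchronous deterministic and stochastic gradient
optimization algorithms,'' \emph{IEEE Trans.\ Automat.\ Control},
vol.\ 31, pp.\ 803--812, 1986.

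\end{thebibliography}

\end{document}
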